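# A square-root law for exact aggregate models of heterogeneous storage fleets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aggregate power profiles of a charging fleet with arbitrary availability over $T$ time slots are described by about $2^T$ inequalities. We show that $O(T2^{T/2})$ linear inequalities, with auxiliary continuous variables, describe the same set exactly for any number of devices, and that $\Omega(2^{T/2})$ are needed in the worst case. The construction covers lossless bidirectional fleets with time-varying limits and, more generally, all submodular base polytopes. It thereby shows that Rothvoß's lower bound for matroid polytopes has the right exponent. For the usual linear model of lossy storage with a common efficiency, the bounds become $O(T3^{T/2})$ and $\Omega(3^{T/2})$. We also give exact models of size polynomial in $T$, and independent of the fleet size, for bidirectional devices with one connection interval, constant limits, no self-discharge and boundedly many efficiencies. If these devices are lossless and have equal charging and discharging ratings, $\Theta(T^5)$ nonzero coefficients suffice and are necessary in the worst case.

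## I. Introduction and Motivations

Power systems will have to schedule millions of electric vehicles and batteries together with conventional generation. The accepted approach is hierarchical: an aggregator reports the total power profiles that its fleet can follow, and the operator optimises over them. Ideally this description is exact, does not grow with the fleet, and is valid whatever problem the operator solves. This paper asks how small such a description can be.

Much of the literature gives up exactness in favour of compact approximations, see for instance [4], [5]. An exact description for unidirectional devices with arbitrary availability is given in [2], with one inequality for each set of time slots. Angeli, Dong and Strbac [1] show that $T$ of these inequalities retain the optimal cost of a single-area dispatch problem with convex, time-invariant generation costs. Their argument rests on a nested family of active constraints. The selection depends on the inflexible demand, however, and their two-area study shows that its heuristic extensions lose exactness under transmission limits.

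A second line of work exploits submodularity. Mukhi, Loho and Abate [3] prove that lossless bidirectional fleets form generalised polymatroids, which have about $2^{T+1}$ inequalities, and [6] uses submodular optimisation to handle these within unit commitment. For charging-only vehicles with one connection interval, descriptions that are polynomial in $T$ and independent of the fleet size are known [3], [7], [8]. The corresponding simplification for bidirectional devices is left open in [3].

In polyhedral combinatorics, the least number of inequalities that describe a polytope with the help of auxiliary variables is called its extension complexity. Goemans [9] showed that it is $\Theta(T\log T)$ for the permutahedron, which arises from charging fleets with full availability. Rothvoß [10] showed by counting that some matroid polytopes on $n$ elements need $2^{(1/2-o(1))n}$ inequalities. Counting bounds of this square-root type are known to be nearly attained by certain low-dimensional polytopes [11]. To our knowledge, no general upper bound $2^{cn}$ with $c<1$ was known for matroids, or for fleets with arbitrary availability.

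We prove that the exponent $1/2$ is attained in both cases. The construction makes the nested sets of [1] a decision variable on one half of the horizon, and enumerates subsets only on the other half. We extend this square-root law to lossy devices and to devices with few connection intervals. We then answer the question of [3] for single-interval bidirectional vehicles with a minimum departure charge.

Section II defines the fleets and their models. Section III gives the construction and Section IV the lower bounds. Section V treats the polynomial cases, Section VI compares sizes, and Section VII concludes. All proofs are in the Appendix.

## II. Fleet models and exact aggregation

Let $\mathcal T=\{1,\dots,T\}$. We write $x(W)=\sum_{t\in W}x(t)$, $a^+=\max\{a,0\}$, and $\mathbf 1_W$ for the indicator vector of $W$. A device stores $v(t)$ and releases $w(t)$ in slot $t$, and draws $u(t)$ from the grid:

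$$
\begin{aligned}
&u(t)=v(t)/\eta-w(t),\qquad E(t)=E(t-1)+v(t)-w(t),\\
&0\le v(t)\le P^+(t),\quad 0\le w(t)\le P^-(t),\quad \underline E(t)\le E(t)\le \overline E(t).
\end{aligned}\tag{1}
$$

The initial energy, the limits and the round-trip efficiency $\eta\in(0,1]$ may all differ between devices. This is the usual linear model, which does not forbid simultaneous charging and discharging. That makes no difference for *lossless* devices, those with $\eta=1$.

Let $\mathcal D_j\neq\emptyset$ be the set of profiles $u$ of device $j$. The aggregate set of a fleet of $N$ devices is the Minkowski sum $\mathcal D=\sum_j\mathcal D_j$.

An *exact model* of a polytope is a finite system of linear equations and inequalities, possibly with auxiliary variables, whose solutions project onto that polytope. Its *size* is the number of inequalities, sign constraints included. Equations are not counted, since they can be used to eliminate variables.

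A function $f$ on the subsets of a finite set $V$ is submodular if $f(i\mid S):=f(S\cup\{i\})-f(S)$ is nonincreasing in $S\not\ni i$. We always take $f(\emptyset)=0$. Its base polytope is

$$B(f)=\{x\in\mathbb R^V:\ x(V)=f(V),\ x(W)\le f(W)\ \ \forall\,W\subseteq V\}.$$

For an order $\pi$ of $V$, let $\Pi_i$ be the set of elements preceding $i$. The *greedy vector* of $\pi$ is $x^\pi(i)=f(i\mid\Pi_i)$. We use two known facts.

**(F1)** [12], [13]. The polytope $B(f)$ is the convex hull of the greedy vectors. Its edges are parallel to differences of unit vectors, and $B(f+g)=B(f)+B(g)$. If $\pi$ lists $V$ by nonincreasing $c$, then $x^\pi$ maximises $c\cdot x$ over $B(f)$. This remains true if only the equation and the inequalities for the prefixes of $\pi$ are imposed.

**(F2)** [3, Theorem 3], [13]. Consider a Minkowski sum of nonempty polytopes, each defined by bounds on its coordinates and on their initial partial sums. After appending a coordinate equal to minus the total, this sum is a base polytope.

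In particular, the aggregate set of a lossless fleet is a projection of a base polytope on $T+1$ elements.

A *charging fleet* is the case studied in [1]. Device $j$ must receive exactly $\bar E_j$, at a power in $[0,\bar P_j]$, within an arbitrary set $\mathcal A_j\subseteq\mathcal T$. By [1], [2],

$$\mathcal D=B(f),\qquad f(W)=\sum_j\min\{\bar P_j|\mathcal A_j\cap W|,\ \bar E_j\}.\tag{2}$$

Without auxiliary variables, all $2^T-2$ nontrivial inequalities of (2) can be necessary, as the permutahedron shows.

## III. A square-root model for arbitrary availability

Split $V$ into disjoint parts $L$ and $R$. Once $A=W\cap L$ is fixed, the remaining inequalities involve the submodular function $S\mapsto f(A\cup S)-f(A)$ on $R$. There are $2^{|L|}$ such functions, and treating each separately saves nothing. The next lemma shows that, at a greedy vector, a single order of $R$ serves all of them.

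**Lemma 1.** *Let $f$ be submodular on $V$, let $\pi$ be an order of $V$, and let $A,R\subseteq V$ be disjoint. For $i\in R$ put $y(i)=f(i\mid A\cup(\Pi_i\cap R))$. Then*

$$y(S)\le f(A\cup S)-f(A)\qquad\forall\,S\subseteq R,\tag{3}$$

$$x^\pi(A)+\sum_{i\in R}\big(x^\pi(i)-y(i)\big)^+\le f(A).\tag{4}$$

Inequality (3) is standard. The useful feature of (4) is that it holds although $y$ ignores how $\pi$ interleaves $R$ with the other elements.

Fix a nonempty set $\Omega$ of orders of $V$, and let $\mathcal L$ be the family of intersections of their prefixes with $L$. Let $G$ be the directed graph whose nodes are the intersections of these prefixes with $R$, with an arc $(S,i)$ from $S$ to $S\cup\{i\}$, for $i\notin S$, whenever both are nodes. Every path from $\emptyset$ to $R$ is a chain of nested sets, and so defines an order of $R$. Consider the following linear system in $(x,\lambda,z)$:

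$$
\begin{aligned}
&x(V)=f(V),\qquad \lambda\ge0\ \text{ is a unit flow from $\emptyset$ to $R$ in $G$},\\
&z_A(i)\ge0,\quad z_A(i)\ge x(i)-\sum_{S}\lambda(S,i)\,f(i\mid A\cup S)&&\forall\,A\in\mathcal L,\ i\in R,\\
&x(A)+\sum_{i\in R}z_A(i)\le f(A)&&\forall\,A\in\mathcal L.
\end{aligned}\tag{5}
$$

Its size is the number of arcs of $G$ plus $(2|R|+1)|\mathcal L|$. The two halves contribute additively because all sets $A$ share the same flow.

**Lemma 2.** *For every $\pi\in\Omega$, the vector $x^\pi$ extends to a solution of (5). Every solution of (5) satisfies $x(W)\le f(W)$ whenever $W\cap L\in\mathcal L$.*

Taking $\Omega$ to be the set of all orders gives our main result.

**Theorem 1.** *Every base polytope on $n$ elements has an exact model of size at most $2(n+1)2^{n/2}$. In particular, every lossless fleet (1), and hence every charging fleet, has an exact model of size $O(T2^{T/2})$, independently of $N$.*

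The independence polytope of a matroid is $\{x: 0\le x\le x',\ x'\in B(f)\}$, where $f$ is its rank function. Theorem 1 and [10] therefore give the following.

**Corollary 1.** *The largest extension complexity of a matroid independence polytope on $n$ elements is $2^{(1/2+o(1))n}$.*

With conversion losses, $\mathcal D$ is a linear image of a base polytope on $2T+1$ elements. Only some orders of these elements can be induced by prices, and restricting $\Omega$ accordingly gives a further saving.

**Theorem 2.** *Every fleet (1) with at most $K$ distinct efficiencies has an exact model of size $O(KT3^{T/2})$, independently of $N$.*

Both theorems allow a self-discharge factor $\alpha\in(0,1]$ common to the fleet, so that $E(t)=\alpha E(t-1)+v(t)-w(t)$. Multiplying all quantities of slot $t$ by $\alpha^{-t}$ restores the form (1).

## IV. Lower bounds on model size

Write $h_j(c)=\max_{u\in\mathcal D_j}c\cdot u$ for the support function of $\mathcal D_j$. Support functions add under Minkowski sums, so an exact model must encode as many numbers as there are independent support functions. The next lemma adapts the parameter count of [14], [15].

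**Lemma 3.** *Let $\mathcal D_1,\dots,\mathcal D_r\subset\mathbb R^T$ be polytopes with linearly independent support functions. For almost all $\gamma\in\mathbb R^r_{>0}$, and for some positive integer vector $\gamma$, every exact model of $\sum_j\gamma_j\mathcal D_j$ has size at least $2\sqrt r-T-1$. It also has at least $r$ nonzero coefficients, right-hand sides included.*

An integer weight is simply a number of copies of a device.

**Theorem 3.** *There are fleets whose exact models all have size at least:*

*(a) $2\sqrt{2^T-1}-T-1$, among charging fleets;*

*(b) $2\sqrt{3^T-2^{T+1}+1}-T-1$, among fleets (1) with any prescribed common efficiency $\eta<1$;*

*(c) $2\sqrt K-3$, among fleets with $T=2$, constant limits and $K$ distinct efficiencies;*

*(d) $2\sqrt{2^T-1}-T-1$, among fleets of always-available, charging-only devices with any prescribed rational self-discharge factor $\alpha\in(0,1)$, differing only in their minimum final energy.*

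Thus Theorem 1, and Theorem 2 for fixed $K$, are optimal within a factor $O(T)$. Part (c) shows that no bound independent of $N$ exists if efficiencies are unrestricted.

## V. Polynomial models for few connection intervals

Suppose that every availability set of a charging fleet consists of at most $s$ intervals. Grouping devices by availability and integer duration can leave on the order of $T^{2s+1}$ classes. Applying Lemma 1 to each class, with its own split of the horizon, halves the leading term of this exponent.

**Theorem 4.** *Fix $s\ge1$. Every charging fleet whose availability sets are unions of at most $s$ intervals has an exact model of size $O(T^{s+3})$. Some such fleets require size $\Omega(T^s)$.*

We next consider vehicle-to-grid operation. A *single-session device* is a device (1) with constant ratings $P^+,P^-$ on a window $\{a+1,\dots,b\}$, zero ratings elsewhere, and

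$$E(a)=E_0,\qquad 0\le E(t)\le C,\qquad E(b)\ge Z,$$

where $E_0,Z\in[0,C]$. Its parameters $\theta=(P^+,P^-,E_0,Z,C)$ are arbitrary real numbers subject to feasibility. Although they range over a continuum, finitely many devices generate all the others.

**Lemma 4.** *For each window and efficiency there is a list of $O(T^8)$ single-session devices such that every single-session device with this window and efficiency is a Minkowski sum of scaled members of the list. For devices with $P^+=P^-$ and a window of at most $H$ slots, it suffices to list those with unit ratings and integers $E_0,Z,C\le2H$.*

The second statement gives an explicit model. For each $(\eta,b,Z,C)$, form a network with nodes $(t,e)$, for integers $(b-H)^+\le t\le b$ and $0\le e\le C$. Delete the nodes $(b,e)$ with $e<Z$.

For each $(v,w)\in\{0,1\}^2$, an arc leads from $(t-1,e)$ to $(t,e+v-w)$ whenever both nodes exist. Each unit of flow on it contributes $v/\eta-w$ to the aggregate power in slot $t$. The total weight of each listed device is supplied at its node $(a,E_0)$, and flow may leave only in layer $b$. The fleet's ratings and energies enter only through these supplies.

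**Theorem 5.** *Consider fleets of any number of single-session devices with at most $K$ distinct efficiencies.*

*(a) Every such fleet has the same aggregate set as a fleet of $O(KT^{10})$ devices, and so has an exact model of size $O(KT^{11})$.*

*(b) If each device has $P^+=P^-$ and a window of at most $H$ slots, the network model is exact and has $O(KTH^4)$ nonzero coefficients.*

*(c) For some lossless fleets with $P^+=P^-$, every exact model has $\Omega(T^5)$ nonzero coefficients.*

For bounded $H$, the model in (b) is linear in $T$. For $K=1$ and $H=T$, its worst-case number of coefficients is optimal up to a constant factor. By Theorem 3, polynomial size independent of $N$ becomes impossible if one allows arbitrary availability, unrestricted efficiencies or self-discharge.

## VI. Model sizes and multi-area systems

For a charging fleet, (5) has size $\rho2^{\rho-1}+(2\rho+1)2^{T-\rho}$, where $\rho=|R|$. Table I takes $\rho=T/2+1$ at the horizons considered in [1].

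**Table I. Numbers of inequalities for charging fleets**

| $T$ | Description (2) | Model (5) | Worst-case lower bound |
|---|---|---|---|
| 8 | 254 | 168 | 23 |
| 16 | 65,534 | 4,736 | 495 |
| 24 | 16,777,214 | 108,544 | 8,167 |

These figures count inequalities, and we make no claim about solver times. Model (5) has up to $O(T2^T)$ nonzero coefficients. Such density is largely unavoidable, since Lemma 3 shows that the fleets of Theorem 3(a) need at least $2^T-1$.

All our models reproduce $\mathcal D$ itself. Using one per area therefore preserves the feasible aggregate schedules, and the optimal cost, of any problem that depends on the devices only through each area's total power. This includes transmission limits, ramping and binary commitment decisions. In particular, the two-area problem of [1] is represented exactly at every line capacity.

## VII. Conclusion

The worst-case size of an exact linear aggregate model is the square root of $2^T$ for lossless fleets, and of $3^T$ for fleets with a common conversion loss, in each case within a factor $O(T)$. Single-session bidirectional fleets with boundedly many efficiencies admit exact models of polynomial size. Three questions remain open: whether the factor $T$ can be removed, the true dependence on $K$, and the best exponent in Theorem 5(a).

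## Appendix: Technical Proofs

### A. Proof of Lemma 1

For $i\in S$, submodularity gives $y(i)\le f(i\mid A\cup(\Pi_i\cap S))$. Summed over $S$, the right-hand sides telescope to $f(A\cup S)-f(A)$. This proves (3).

For every $i\notin A$ put $y'(i)=f(i\mid A\cup\Pi_i)$. Submodularity gives $y'(i)\le x^\pi(i)$ for all $i\notin A$, and $y'(i)\le y(i)$ for $i\in R$. By telescoping, $y'(V\setminus A)=f(V)-f(A)$ and $x^\pi(V)=f(V)$. Hence

$$\sum_{i\in R}\big(x^\pi(i)-y(i)\big)^+\le\sum_{i\notin A}\big(x^\pi(i)-y'(i)\big)=f(A)-x^\pi(A).\qquad\blacksquare$$

### B. Proof of Lemma 2 and Theorem 1

Write $y_A(i)=\sum_S\lambda(S,i)f(i\mid A\cup S)$. Given $\pi\in\Omega$, send the unit flow along the order that $\pi$ induces on $R$. Then $y_A$ is the vector of Lemma 1. By (4), the choice $z_A(i)=(x^\pi(i)-y_A(i))^+$ satisfies (5).

Conversely, take any solution. Since $G$ is acyclic, $\lambda$ is a convex combination of paths from $\emptyset$ to $R$. Thus $y_A$ is a convex combination of vectors satisfying (3). For $A\in\mathcal L$ and $S\subseteq R$,

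$$x(A\cup S)\le x(A)+z_A(R)+y_A(S)\le f(A\cup S).$$

This proves Lemma 2.

If $\Omega$ contains all orders, the projection of (5) is convex, contains all greedy vectors and lies in $B(f)$. By (F1) it equals $B(f)$. With $\rho=|R|=\lceil n/2\rceil$, its size is

$$\rho2^{\rho-1}+(2\rho+1)2^{n-\rho}\le2(n+1)2^{n/2}.$$

The statement on fleets follows from (F2). $\blacksquare$

### C. Proof of Theorem 2

Models of sub-fleets can be added, and Theorem 1 covers $\eta=1$. So assume a common efficiency $\eta<1$.

Apply (F2) to the vectors $(v(1),-w(1),\dots,v(T),-w(T))$, with inactive bounds on the partial sums of odd length. This gives a base polytope $B(f)$ on $V=\{t^+,t^-:t\in\mathcal T\}\cup\{0\}$. The set $\mathcal D$ is its image under

$$d(t)=x(t^+)/\eta+x(t^-).$$

We have $c\cdot d=\hat c\cdot x$, where $\hat c(t^+)=c(t)/\eta$, $\hat c(t^-)=c(t)$ and $\hat c(0)=0$. Call $c$ *generic* if the entries of $\hat c$ are distinct. Generic vectors are dense. Let $\Omega$ consist of the orders by decreasing $\hat c$, for generic $c$.

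A prefix without $0$ contains only elements with $\hat c>0$, so it cannot contain $t^-$ without $t^+$. A prefix with $0$ omits only elements with $\hat c<0$, so it cannot contain $t^+$ without $t^-$. In either case each slot has three possible states.

Let $L$ consist of $0$ and the elements of the first $\lfloor T/2\rfloor$ slots. Then $\mathcal L$ and the node set of $G$ each have at most $2\cdot3^{\lceil T/2\rceil}$ members. Hence (5) has size $O(T3^{T/2})$.

Let $Q$ be the set of profiles $d$ obtained from solutions of (5). For generic $c$, Lemma 2 enforces all prefix inequalities of the corresponding order. By (F1), $c\cdot d\le\max_{d'\in\mathcal D}c\cdot d'$ for all $d\in Q$. By density this holds for every $c$, so $Q\subseteq\mathcal D$.

Each vertex of $\mathcal D$ is the unique maximiser of some generic $c$, and is therefore the image of some $x^\pi$ with $\pi\in\Omega$. By Lemma 2 it lies in the convex set $Q$. Thus $Q=\mathcal D$. $\blacksquare$

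### D. Proof of Lemma 3

Choose $c_1,\dots,c_r$ such that the matrix $[h_j(c_i)]$ is nonsingular. The support values of $\sum_j\gamma_j\mathcal D_j$ at these vectors are an invertible linear function of $\gamma$.

Consider linear systems of a fixed shape with $p$ free coefficients. Where they are finite, the $r$ support values of the projected set are semialgebraic functions of the coefficients, by the Tarski–Seidenberg theorem. Semialgebraic maps do not increase dimension [16]. If $p<r$, this shape therefore models the sum only for $\gamma$ in a semialgebraic set of dimension less than $r$.

After empty rows and unused auxiliary variables are removed, systems with fewer than $r$ nonzero coefficients have finitely many shapes, each with $p<r$.

Now take a model of size $m$. Eliminate its equations and factor out its lineality space, along which the projection is constant because its image is bounded. The inequalities now have full column rank $k\le m$. Use $k$ independent slacks as coordinates. The other $m-k$ inequalities and the affine map to $\mathbb R^T$ involve

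$$p=(k+1)(m-k+T)\le(m+T+1)^2/4$$

coefficients. If $m<2\sqrt r-T-1$ then $p<r$, and again there are finitely many shapes.

The exceptional weights thus lie in a nowhere dense set of measure zero. Some positive rational $\gamma$ lies outside it. Clearing denominators only rescales the right-hand sides of any model, and gives integer weights. $\blacksquare$

### E. Proof of Theorem 3

In each case we exhibit independent support functions and apply Lemma 3.

*(a)* For nonempty $A\subseteq\mathcal T$, the device with availability $A$ and $\bar P=\bar E=1$ has $h_A(c)=\max_{t\in A}c(t)$. Suppose a nontrivial linear combination vanishes, and take $A$ maximal by inclusion among sets with a nonzero coefficient. The functional

$$h\mapsto\sum_{S\subseteq A}(-1)^{|S|}h(\mathbf 1_S)$$

annihilates $h_{A'}$ unless $A'\supseteq A$, and equals $-1$ on $h_A$. This is a contradiction, so we may take $r=2^T-1$.

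*(b)* There are $3^T-2^{T+1}+1$ pairs $(A^+,A^-)$ of disjoint nonempty sets. For each, take $P^\pm=\mathbf 1_{A^\pm}$, inactive energy bounds before $T$, and $E(T)=E(0)+1-|A^-|$. Feasibility means that the numbers $v(t)$ for $t\in A^+$ and $1-w(t)$ for $t\in A^-$ are nonnegative and sum to one. Hence

$$h(c)=\max\Big\{\max_{t\in A^+}c(t)/\eta,\ \max_{t\in A^-}c(t)\Big\}-c(A^-).$$

In a vanishing nontrivial combination, take a pair with nonzero coefficient and maximal $A=A^+\cup A^-$. Put $c^*=\eta\mathbf 1_{A^+}+\mathbf 1_{A^-}$, and let $c^*_S$ equal $c^*$ on $S$ and zero elsewhere. For small $\varepsilon>0$ apply

$$h\mapsto\sum_{S\subseteq A}(-1)^{|S|}h(c^*+\varepsilon c^*_S).$$

This functional annihilates linear functions, since $|A|\ge2$. It also annihilates a device's maximum unless every $t\in A$ indexes a term attaining that maximum at $c^*$.

By maximality, a device with this property and a nonzero coefficient has support $A$. At $c^*$ its terms lie in $\{\eta,1\}$ on $A^+$ and in $\{1,1/\eta\}$ on $A^-$. They can all be equal only if they all equal $1$, which identifies the chosen pair. On that pair the functional equals $-\varepsilon$, a contradiction.

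*(c)* Take $E(0)=0$, energy bounds $[0,1]$ and unit ratings. Feasibility implies $u(1)\ge E(1)/\eta$ and $u(2)\ge-E(1)$. Equality in both is attainable for each $E(1)\in[0,1]$. Hence $h(-1,-p)=(p-1/\eta)^+$ for $p\ge0$. Distinct efficiencies give distinct kinks, and so independent functions.

*(d)* Take $E(0)=0$, $0\le u(t)\le1$, inactive capacity limits and $E(T)\ge Z$. Put $\sigma(S)=\sum_{t\in S}\alpha^{T-t}$. These $2^T$ numbers are distinct, because a nonzero polynomial with coefficients in $\{0,\pm1\}$ has no rational root in $(0,1)$.

The minimum of $\sum_{t\notin S}\alpha^{T-t}u(t)$ is $(Z-\sigma(S))^+$. Let $Z$ range over the nonzero values of $\sigma$, and $S$ over the proper subsets of $\mathcal T$. After sorting, these minima form a nonsingular triangular matrix of order $2^T-1$. $\blacksquare$

### F. Proof of Theorem 4

For integer $m$, the function $k\mapsto\min\{m,k\}$ is affine between consecutive integers. Therefore (2) can be written as $f=\sum_q\gamma_qf_q$, with $\gamma_q\ge0$ and

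$$f_q(W)=\min\{|\mathcal A_q\cap W|,k_q\},\qquad k_q\in\{0,\dots,|\mathcal A_q|\}.$$

Let $\mathcal F$ be the family of unions of at most $\lceil s/2\rceil$ intervals, so that $|\mathcal F|=O(T^{s+1})$. Split each $\mathcal A_q$ into disjoint sets $L_q,R_q\in\mathcal F$, and put $f^L=\sum_{q:L_q=L}\gamma_qf_q$.

For $R\in\mathcal F$ and $0\le k\le T$, introduce a vector $y^{R,k}\in[0,1]^T$, supported on $R$, with total at most $k$. Write $d=\sum_{L\in\mathcal F}d^L$ with $d^L(\mathcal T)=f^L(\mathcal T)$. For each $L$ and $0\le\ell\le|L|$, require

$$\max_{W:\,|W\cap L|=\ell}\Big(d^L-\sum_{q:L_q=L}\gamma_q\,y^{R_q,(k_q-\ell)^+}\Big)(W)\ \le\sum_{q:L_q=L}\gamma_q\min\{\ell,k_q\}.\tag{6}$$

The maximum is a linear program over the integral polytope $\{\omega\in[0,1]^T:\omega(L)=\ell\}$. By duality, (6) can be written with $O(T)$ inequalities. The total size is $O(T^2|\mathcal F|)=O(T^{s+3})$.

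Every solution has $y^{R,k}(W)\le\min\{|R\cap W|,k\}$. Since

$$\min\{\ell,k\}+\min\{m,(k-\ell)^+\}=\min\{\ell+m,k\},$$

inequality (6) gives $d^L(W)\le f^L(W)$ for all $W$. Hence $d\in B(f)$.

Conversely, fix an order $\pi$. Let $d^L$ be the greedy vector of $f^L$, and let $y^{R,k}$ indicate the first $\min\{k,|R|\}$ elements of $R$. Given $W$ with $|W\cap L_q|=\ell$, apply Lemma 1 to $f_q$ with $A=W\cap L_q$ and $R=R_q$. Its vector $y$ is $y^{R_q,(k_q-\ell)^+}$. The greedy vector $x_q^\pi$ of $f_q$ vanishes outside $\mathcal A_q$, so (4) yields

$$(x_q^\pi-y)(W)\le\min\{\ell,k_q\}.$$

Summing with weights $\gamma_q$ gives (6). Thus every greedy vector of $f$ is feasible, and the model is exact.

Finally, $\binom{T+1}{2s}$ sets consist of exactly $s$ maximal intervals. The corresponding devices of Theorem 3(a) are independent, so Lemma 3 gives the lower bound. $\blacksquare$

### G. Proof of Lemma 4

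Introduce half-step levels $E(t-\tfrac12)=E(t-1)+v(t)$. The power limits become

$$0\le E(t-\tfrac12)-E(t-1)\le P^+,\qquad 0\le E(t-\tfrac12)-E(t)\le P^-.$$

Let $X(\theta)$ be the polytope of feasible level sequences on the window. The profile is a linear function of the sequence, depending only on $\eta$, so it suffices to decompose $X(\theta)$. The constraints are jointly linear in the sequence and $\theta$. Hence $\sum_kX(\theta^k)\subseteq X(\sum_k\theta^k)$, and $X(\gamma\theta)=\gamma X(\theta)$ for $\gamma>0$.

*General ratings.* We use the type-cone idea of McMullen [17]. Consider the $O(T^2)$ linear forms in $\theta$

$$\ell-\ell'+iP^++jP^-,\qquad \ell,\ell'\in\{0,E_0,Z,C\},\quad i,j\in\{-T,\dots,T\}.\tag{7}$$

Let $\mathcal K(\theta)$ be the cone on which every form that is nonnegative at $\theta$ remains nonnegative. It lies in the nonnegative orthant, so it is pointed, and its members satisfy $E_0,Z\le C$. Write $\theta=\sum_k\theta^k$ with each $\theta^k$ on an extreme ray. Such a ray lies on four independent hyperplanes defined by (7), so only $O(T^8)$ rays occur over all $\theta$.

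Take a vertex of $X(\theta)$ and a basis of constraints tight at it. The difference constraints in the basis split the sequence into runs. By nonsingularity, each run contains exactly one energy bound of the basis. Solving the basis for general parameters gives a linear map $\theta'\mapsto\xi(\theta')$.

The slack of any constraint at $\xi(\theta')$ is one of the forms (7). Indeed, it involves at most two energy bounds, and each half-step between them contributes its rating at most once. All slacks are nonnegative at $\theta$, and hence at every $\theta^k$. Thus $\xi(\theta^k)\in X(\theta^k)$, and the vertex equals $\sum_k\xi(\theta^k)$. By convexity, $X(\theta)=\sum_kX(\theta^k)$. We list one device for each ray that occurs.

*Equal ratings.* Discard devices with zero rating and scale the others so that $P^\pm=1$. Only levels within $H$ of $E_0$ are reachable. Tightening the bounds accordingly and shifting all levels, we may assume $C\le2H$.

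We use rounding with a common random shift, as in [18]. For $\zeta$ uniform on $[0,1)$, replace each level $e$ of a feasible sequence, and each of $E_0,Z,C$, by $\lfloor e+\zeta\rfloor$. This map is monotone, fixes $0$, commutes with integer shifts and has mean $e$. The rounded sequence is therefore feasible for the rounded parameters $\theta_\zeta$, and averages to the original sequence.

Together with the opposite inclusion above, this gives

$$X(\theta)=\sum_{\theta'}\Pr[\theta_\zeta=\theta']\,X(\theta').$$

When $\theta$ is already integral, the same argument shows that $X(\theta)$ is the convex hull of its integer sequences. $\blacksquare$

### H. Proof of Theorem 5

*(a)* Apply Lemma 4 and merge the scaled copies of each listed device. There are $O(T^2)$ windows and $K$ efficiencies, and each resulting device needs $O(T)$ inequalities.

*(b)* Paths from $(a,E_0)$ to layer $b$ are exactly the integer sequences of the corresponding listed device. A feasible flow decomposes into such paths, with total weight at each source equal to its supply. Conversely, any such weighted collection of paths is a feasible flow. Exactness follows from Lemma 4 and the last sentence of its proof. There are $O(KTH^2)$ networks, each with $O(H^2)$ nodes and arcs, and each arc occurs in $O(1)$ constraints.

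*(c)* Let an index $q$ consist of a window $\{t_1,\dots,t_2\}$ of even length $m$, and even integers $i,k,l$ with

$$0<i<k,\qquad 0<l\le k\le(m-2)/3.$$

There are $\Omega(T^5)$ indices. Device $q$ is lossless, with this window, unit ratings, and

$$E_0=k-i+1,\qquad C=k+2,\qquad Z=l+1.$$

Label the interior slots of the window, in time order, with $i$ *up* slots, $k$ *down* slots, $l$ up slots, and then (down, up) pairs. The associated $\pm1$ walk has maximum $i$, minimum $i-k$ and final value $\Delta=i-k+l$. Choose positive prices $c_q$ equal to $1$ at $t_1$ and $t_2$, below $1$ on up slots and above $1$ on down slots, with no other ties in $\mathcal T$.

For any device, let $\kappa_q$ be the length of the range of $u(t_1)$ over the face minimising $c_q\cdot u$. This is the sum of the directional derivatives of its support function at $-c_q$ in the directions $\pm\mathbf 1_{\{t_1\}}$. Hence $\kappa_q$ is linear in the support function. We show that these functionals form a triangular system.

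For device $q$, write

$$c_q\cdot u=u(\mathcal T)+\sum_{t_1<t<t_2}(c_q(t)-1)u(t).$$

Every term is minimised by ending at $Z$, with $u=1$ on up slots and $u=-1$ on down slots. This is feasible for every $E(t_1)\in[k-i,k-i+2]$. Thus $\kappa_q>0$ on device $q$.

Now suppose that $\kappa_q>0$ on device $q'$, and mark its data with primes. By (F1) and (F2), its edges are parallel to unit vectors or to their differences. Its optimal face is therefore a segment parallel to $\mathbf 1_{\{t_1\}}-\mathbf 1_{\{t_2\}}$. In particular, its window contains that of $q$.

Suppose the windows coincide, and consider the midpoint of the segment. The power limits at $t_1$ and $t_2$ are slack there, as are the energy bounds at $t_1,\dots,t_2-1$. Exchanging energy with slot $t_1$ shows that $u=1$ on up slots and $u=-1$ on down slots. Also $E(t_2)=Z'$, since otherwise $u(t_2)$ could be reduced. With $e=E(t_1)$, we obtain

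$$|e-E_0'|<1,\qquad e+i<C',\qquad e+i-k>0,\qquad |Z'-e-\Delta|<1.$$

These imply $i<i'+2$, $k-i<k'-i'+2$ and $|\Delta-\Delta'|<2$. By parity, $i\le i'$, $k-i\le k'-i'$ and $\Delta=\Delta'$. Hence $k\le k'$, with equality only if $q=q'$.

Order the indices by window length and then by $k$. The matrix of values of the $\kappa_q$ is triangular with nonzero diagonal. The support functions are therefore independent, and Lemma 3 completes the proof. $\blacksquare$
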